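\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathbb K}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qy}{\mathrm{Query}}

\title{Optimal Learning with Few Candidates:\\ Tight Bounds for Sampled Nonlinear Belief Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential experimentation with a nonlinear belief model when the alternatives can be scored against only $L$ candidate parameters at a time. The candidates may be resampled freely from a large pool. The knowledge gradient with discrete priors and query by committee both work this way, and we determine what the restriction costs. Suppose there are $M$ alternatives and the best unrestricted adaptive policy needs $T\le M$ experiments. With one optimization over the alternatives per experiment, the worst-case budget of the best policy with $L$ candidates is
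\[
\Lambda(L,T)=\min_{1\le k\le L/2}\max\Big\{(T/L)^k,\ (MT^k)^{1/(k+1)}\Big\},
\]
up to logarithmic factors in $\Lambda$ and in $T$. The upper bound holds for every nonlinear model, for both optimizing and learning the function, and for every truth close to the pool, whether or not it belongs to the pool. It is attained by a new resampling scheme in which candidate sets reproduce as in a branching process. The lower bound holds for every score and every resampling rule. We also determine how many experiments can be saved by further optimizations.
\end{abstract}

\section{Introduction}

We consider an experimenter who must find the best of $M$ alternatives through noisy and expensive measurements. She has a model $f(x;\theta)$ of the response, nonlinear in the unknown parameter $\theta$, and may also want to learn the response itself. Since the posterior is hard to work with, she represents her belief by $L$ candidate values of $\theta$ and measures the alternative that looks most useful to those candidates.

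Chen et al.\ \cite{ChenKGDP} used this device to compute the knowledge gradient \cite{Frazier} for nonlinear models, obtaining the knowledge gradient with discrete priors (KGDP). It handles tens of candidates and assumes that one of them is correct. He and Powell \cite{HePowell} let the candidates be resampled from a large pool, added an entropy score, and studied convergence for an infinite budget when the truth is in the pool. This leaves two questions. Can a few resampled candidates choose experiments nearly as well as an optimal policy? And what can be guaranteed when the truth is not even in the pool?

The first question also arises for query by committee \cite{Seung}, where the right committee size has long been unsettled \cite{Settles}. Committees of two have been analyzed under an assumed lower bound on the information gain \cite{Freund}, and ensembles have been analyzed for linear models \cite{LuVanRoy}. For general models, the usual approach is to draw enough samples to approximate an exact computation \cite{Tosh,Lim}. That approach gives no guarantee when $L$ is too small for the scores to be estimated.

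Policies that use the whole model class are better understood. Logarithmic competitive ratios are classical for noiseless queries \cite{Hegedus,Das04}. There are related results for noisy observations \cite{Golovin,ChenInfo,Zhou}, statistical queries \cite{Feldman}, and general interactive decision making \cite{Foster}. Misspecified linear models are treated in \cite{Lattimore}. When $L$ is unlimited, our upper bound is of this known type. What is new is the dependence on $L$, for which we know of no earlier matching bounds in general models.

Our main result is that the answer is governed by
\begin{equation}\label{eq:law}
\Lambda(L,T)=\min_{1\le k\le L/2}\max\Big\{(T/L)^k,\ (MT^k)^{1/(k+1)}\Big\},
\end{equation}
where $k$ is an integer and $T$ is the budget of the best unrestricted policy. Two candidates need about $\sqrt{MT}$ experiments. For small $T$, $2k$ candidates need about $M^{1/(k+1)}$. About $T$ candidates are necessary and sufficient to match the unrestricted policy. The dimension of $\theta$ does not appear in \eqref{eq:law}; it enters only through a factor logarithmic in the size of the pool.

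Our contributions are as follows.
\begin{itemize}
\item We give a resampling policy that attains \eqref{eq:law} for every model and every $L\ge2$. It covers both objectives of \cite{HePowell}, and it allows the truth to lie outside the pool, or outside the model (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all scores and all resampling rules, even with noiseless experiments (Theorem~\ref{thm:lower}).
\item Both bounds count optimizations and experiments separately, which gives the tradeoff between the two.
\item We show that the scores in \cite{HePowell} do not attain these bounds under any resampling rule (Proposition~\ref{prop:kgdp}).
\end{itemize}

We borrow several ideas. Running an optimal policy against a consensus response is the device behind \cite{Hegedus,Das04,Foster}. Measuring progress by separated pairs of hypotheses comes from \cite{Das05,Golovin}. Our final knockout is a version of Scheff\'e selection \cite{Devroye}. The resampling scheme resembles ``go with the winners'' \cite{Aldous}, and its analysis uses a size-biased tree as in \cite{Lyons}. The key point here is that the policy can itself simulate the size-biased tree, so it benefits whether that tree is large or small.

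Section~\ref{sec:model} defines the problem and Section~\ref{sec:alg} describes the policy. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:conc} concludes. Full proofs are in the Appendix.

\section{Sampled Belief Models for Nonlinear Problems}\label{sec:model}

We first define the benchmark, then the policies that compete with it.

\subsection{The Learning Problem}

Let $\X$ be a set of $M\ge2$ alternatives and $\K$ a \emph{large pool} of $K$ parameters. The functions $f_\theta=f(\cdot\,;\theta):\X\to\mathbb R$ are arbitrary. The truth is a fixed function $\mu:\X\to\mathbb R$, and an experiment at $x$ returns $\mu(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. We write $\|\cdot\|$ for the maximum norm on $\X$. The truth is \emph{$\eta$-close} if $\|\mu-f_\theta\|\le\eta$ for some $\theta\in\K$. The opportunity cost of $x$ is $OC(x)=\max\mu-\mu(x)$.

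\begin{definition}
The model is \emph{$(T,\eps,\eta)$-optimizable} if some policy makes $T\ge1$ experiments and, for every $\eta$-close truth, returns $\hat x$ with $OC(\hat x)\le\eps$ with probability at least $2/3$. It is \emph{$(T,\eps,\eta)$-learnable} if the same holds for returning a function $h$ with $\|h-\mu\|\le\eps$.
\end{definition}

This benchmark policy may be adaptive and randomized. It knows all of $f$ and has unlimited computing power.

\subsection{Policies with $L$ Candidates}

\begin{definition}\label{def:policy}
In a \emph{design call}, a policy specifies at most $L$ candidates $\theta_1,\theta_2,\ldots\in\K$ and a real-valued score $\phi$. It receives a uniformly random element of
\[
\mathop{\mathrm{argmax}}_{x\in\X}\ \phi\big(f(x;\theta_1),f(x;\theta_2),\ldots\big).
\]
That alternative $x$ is then \emph{revealed}: the policy may evaluate $f(x;\theta)$ on the whole pool and may measure $x$ as often as it likes.

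An \emph{$L$-candidate policy} obtains alternatives only through design calls. It also knows the distances $\|f_\theta-f_{\theta'}\|$ and the value $v(p)=\max_x\sum_\theta p_\theta f(x;\theta)$ of every belief $p$ on $\K$.
\end{definition}

The candidates and the score may depend in any way on what the policy has seen. In particular, it can rank the whole pool by likelihood or mean square error before each call. What it cannot do is tabulate $f$ over all of $\X$ and retain the table. This restriction describes how sampled belief methods are used, and it is forced when $\X$ is too large to enumerate.

\subsection{Knowledge Gradient with Discrete Priors}

Let the candidates have probabilities $p$, and let $p^+$ be their posterior after an experiment at $x$. The KGDP-$f$ score is $\E v(p^+)-v(p)$. The KGDP-$H$ score is the expected decrease in entropy. The Max-Var score is the variance of $f(x;\theta)$ under $p$. With any of these, and with random tie-breaking, the algorithm of \cite{HePowell} is an $L$-candidate policy that makes one design call per experiment. Each score can be drawn to an alternative on which a single candidate stands out.

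\begin{proposition}\label{prop:kgdp}
For all $L,d\ge2$ there is an $(O(Ld\log d),0,0)$-optimizable model with $\sigma=1$, $K=2^d$ and $M=K+d$ that has the following property. Suppose every experiment maximizes one of the three scores for a belief supported on between $2$ and $L$ distinct candidates. If the truth is uniform on $\K$, then after $N$ experiments the best alternative is identified with probability at most $(N+1)/K$.
\end{proposition}

On this model these scores are no better than exhaustive search. We will see that, with $L$ of order $\log M$, a budget of $M^{o(1)}$ suffices.

\section{Optimal Learning with $L$ Candidates}\label{sec:alg}

The policy takes as inputs $T,\eps,\eta$, a failure probability $\delta\in(0,1/2)$, an integer $1\le k\le L/2$, and a number $\rho\ge1$. It aims to use about $\rho T$ experiments. If $k>\lceil\log_2M\rceil$, it first replaces $(k,\rho)$ by $(\lceil\log_2M\rceil,2\rho)$.

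\subsection{The Small Pool}

Let $J$ be the least integer with $4^{J-1}\ge40T$. Put
\[
\gamma=\frac1{20J},\qquad \Delta_j=\sigma2^{-j},\qquad t_j=\Big\lceil\frac{160JT}{4^j}\Big\rceil\quad(0\le j<J),\qquad t_J=1,
\]
\[
H=\log(2K/\delta),\qquad r=\lceil20H/\gamma\rceil,\qquad h_0=\log\big(4r(J+2)M/\delta\big).
\]
A \emph{reading} of $x$ at scale $j$ is the mean of $\lceil32\cdot4^jh_0\rceil$ new experiments at $x$.

The policy keeps a \emph{small pool} $\Sp$, initially $\K$, and tries to empty it by two kinds of action.

To \emph{test} $x$ at scale $j<J$, it takes a reading $y$ and deletes every $\theta$ with $|f_\theta(x)-y|>\eta+\Delta_j/4$. Whatever $y$ is, this deletes at least one member of every pair in
\[
A^j_x=\{(\theta,\theta')\in\Sp^2:\ |f_\theta(x)-f_{\theta'}(x)|\ge2\eta+\Delta_j\}.
\]

To \emph{shortlist} $x$, it records $x$ and deletes every $\theta$ with $\max f_\theta-f_\theta(x)\le\eps+4\eta$. These parameters are not refuted, but we now hold a good alternative for each of them. This deletes the first member of every pair in
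\[
A^J_x=\{(\theta,\theta')\in\Sp^2:\ \max f_\theta-f_\theta(x)\le\eps+4\eta\}.
\]

In both cases we need a few alternatives whose sets cover many pairs.

\subsection{The Resampling Cascade}

Fix $j\le J$ and write $A_x=A_x^j$ and $t=t_j$. From here on, $p$ is the uniform measure on $\Sp^2$. The procedure \textsc{Cover} builds a list of accepted alternatives. Let $B$ be the union of their sets, and put $R_x=A_x\setminus B$.

A \emph{group} is a sequence of $m$ pairs, drawn independently from $p$. It \emph{meets} a set if one of its pairs lies in that set, and $x$ \emph{hits} the group if the group meets $R_x$. For a sequence $\tau$ of at most $k$ groups, let $\X(\tau)$ be the set of alternatives that hit all of them, with $\X(\emptyset)=\X$. The operation $\Qy(\tau)$ returns a uniform element of $\X(\tau)$ or reports that there is none. If $2km\le L$, this is one design call with a zero--one score.

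A \emph{cascade} has levels $0,\ldots,k$. A node at level $i$ is a pair $(\tau,x)$, where $\tau$ consists of $i$ groups and $x\in\X(\tau)$. The set of the node is $R_x$. For $i<k$, level $i$ produces offspring by the following rule.
\begin{quote}
Draw a Poisson$(\lambda)$ number of new groups. For each new group $G$ that is hit by exactly one node $(\tau,x)$ of level $i$, put the node $(\tau G,\Qy(\tau G))$ in level $i+1$.
\end{quote}
Here $\tau G$ is $\tau$ with $G$ appended. Thus a candidate set that finds a useful alternative is kept, and is extended by pairs that this alternative covers. We start a cascade in one of two ways.

\begin{itemize}
\item A \emph{plain cascade} has the single node $(\emptyset,\Qy(\emptyset))$ at level $0$.
\item A \emph{seeded cascade} draws independent groups $G_1,\ldots,G_k$ and sets $\tau_i=(G_1,\ldots,G_i)$. It makes independent calls $x_i=\Qy(\tau_{i+1})$ for $i=k-1,\ldots,0$. If the first call finds nothing, the cascade is empty. Otherwise, for each $i<k$, the node $(\tau_i,x_i)$ is \emph{injected} into level $i$, alongside the offspring of level $i-1$.
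\end{itemize}

\subsection{The Covering Procedure}

Let $\mathcal B=\{2^{-i}: i\ge0,\ 2^{-i}\ge\gamma/(8t)\}$ and $I=|\mathcal B|$. An \emph{attempt} has three steps.

1. Draw $\beta$ uniformly from $\mathcal B$ and set
\begin{equation}\label{eq:par}
m=\min\Big\{\Big\lfloor\frac L{2k}\Big\rfloor,\frac k\beta\Big\},\qquad
\lambda=\frac{2k\rho}{m\beta},\qquad b=\frac{\beta}{12k^2},\qquad a=\frac b{8(k+\rho)}.
\end{equation}

2. Holding $B$ fixed, run a plain or a seeded cascade, each with probability $1/2$.

3. Go through the nodes in order of level. Whenever adding the alternative of a node to the list would increase $p(B)$ by at least $a$, accept it and update $B$.

\textsc{Cover} starts with an empty list and repeats attempts until $p(B)\ge\gamma/2$. It stops early if it would otherwise exceed $C_1k^3I^2W/\gamma$ design calls, where $C_1$ is a large absolute constant and
\[
W=\max\Big\{\rho t,\ \Big(\frac{64k^2t}{\gamma L}\Big)^k,\ \frac M{\rho^k}\Big\}.
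\]
It performs no experiments.

\subsection{Detailed Flowchart}

For optimization, the policy is as follows.
\begin{enumerate}
\item Set $\Sp=\K$. Repeat for $r$ rounds, or until $\Sp$ is empty:
\begin{enumerate}
\item For each $j=0,\ldots,J$, run \textsc{Cover} on the sets $A_x^j$.
\item For each $j<J$, test every alternative of list $j$ at scale $j$.
\item Shortlist every alternative of list $J$.
\end{enumerate}
\item Read each shortlisted alternative at scale $J-1$, and return the one with the highest reading.
\end{enumerate}

For learning, list $J$ is omitted. At the start of each round we instead draw $\theta_0$ uniformly from $\Sp$. In step 1(c) we put $\theta_0$ on the shortlist and delete every $\theta$ with $\|f_\theta-f_{\theta_0}\|\le2\eps+4\eta$.

Step 2 then becomes a knockout with tolerance $e_0=2\eps+5\eta+\Delta_{J-1}/4$. While two shortlisted parameters are more than $2e_0$ apart, use a design call to find an alternative where they differ most. Read it at scale $J-1$, and discard every shortlisted parameter that misses the reading by more than $e_0$. Finally return any remaining parameter $\hat\theta$. In either version, the output is arbitrary if the shortlist is empty.

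\section{Performance of Cascade Resampling}\label{sec:upper}

We first show that a good benchmark policy forces a small cover to exist. We then show that \textsc{Cover} finds a comparable one.

\begin{lemma}\label{lem:bench}
Suppose the model is $(T,\eps,2\eta)$-optimizable or $(T,\eps,2\eta)$-learnable. For every nonempty $\Sp\subseteq\K$, at least one of the following holds.
\begin{enumerate}
\item[(a)] For some $j<J$, there are at most $t_j$ sets $A_x^j$ whose union has measure at least $\gamma$.
\item[(b)] In the optimizable case, some $A_x^J$ has measure at least $1/5$. In the learnable case, at least a fifth of $\Sp$ lies within $\eps+2\eta$ of a single function.
\end{enumerate}
\end{lemma}

\begin{proof}[Sketch of proof]
Run the benchmark on the pointwise median of $\Sp$. Either its output is good for many parameters, or its experiments distinguish many parameters from the median.
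\end{proof}

Finding the cover is the main difficulty. A useful alternative $x^*$ can be hidden by many weak alternatives that look the same on a few candidates, and their sets can be arbitrarily correlated with that of $x^*$. The next lemma deals with all such correlations at once.

Fix $B$ and $\beta$, and let $C\subseteq R_{x^*}$ satisfy $p(C)\ge\beta$. Let $q_C$ be the probability that a group meets $C$. For the seeded cascade, let $E_C$ be the event that $G_1,\ldots,G_k$ all meet $C$. Call it \emph{small} if the sets of its nodes have a union of measure at most $b$. Call it \emph{blocked} if, for some $i<k$, a non-injected node of level $i$ hits $G_{i+1}$.

For the plain cascade, let $F_C$ be the event that it has a level-$k$ node $(\tau,x^*)$ whose groups all meet $C$, while the sets of all other nodes have a union of measure at most $b$.

\begin{lemma}\label{lem:spine}
We have
\[
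\P(F_C)=\frac{(\lambda q_C)^k}{M}\,\P(\text{small and not blocked}\mid E_C)
\ \ge\ \frac{\rho^k}M\Big(\P(\text{small}\mid E_C)-\frac16\Big).
\]
\end{lemma}

\begin{proof}[Sketch of proof]
Seen from a chain of nodes that ends at $x^*$, the rest of the plain cascade is a seeded cascade. The unknown numbers $|\X(\tau_i)|$ cancel, except for $|\X(\emptyset)|=M$.
\end{proof}

So either a seed that lands in $C$ tends to cover many pairs, or the plain cascade has a good chance of finding $x^*$. This gives the covering guarantee.

\begin{lemma}\label{lem:cover}
\textsc{Cover} always returns at most $1536k^3\rho t/\gamma$ alternatives. If there are at most $t$ sets $A_x$ whose union has measure at least $\gamma$, then it ends with $p(B)\ge\gamma/2$ with probability at least $1/2$.
\end{lemma}

Write $\widetilde T=C_2T\log^4(MT)$, where $C_2$ is a large absolute constant. The notation $\widetilde O$ hides an absolute constant and a fixed power of $\log(MTH/\delta)$. Neither depends on $k$ or $L$.

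\begin{theorem}\label{thm:upper}
The policy of Section~\ref{sec:alg} is an $L$-candidate policy. It always uses at most
\[
\widetilde O(H\rho T)\ \text{experiments}\qquad\text{and}\qquad
\widetilde O\Big(H\Big[\rho T+(\widetilde T/L)^k+M/\rho^k\Big]\Big)\ \text{design calls}.
\]
For every $\eta$-close truth, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If the model is $(T,\eps,2\eta)$-optimizable, the optimization version returns $\hat x$ with
\[OC(\hat x)\le\eps+6\eta+\sigma/\sqrt T.\]
\item[(ii)] If the model is $(T,\eps,2\eta)$-learnable, the learning version returns $\hat\theta$ with
\[\|f_{\hat\theta}-\mu\|\le6\eps+15\eta+\sigma/\sqrt T.\]
\end{enumerate}
\end{theorem}

The term $\sigma/\sqrt T$ is the standard error obtained by spending the whole benchmark budget on one alternative.

The theorem covers continuous parameters. If $\theta\in[0,1]^d$ and $\theta\mapsto f_\theta$ is $1$-Lipschitz in the maximum norms, a grid with $\log K\le d\log(1+1/\eta)$ makes every truth in the model $\eta$-close. The overhead is then linear in $d$, up to logarithms, and $\widetilde T$ has no further dependence on $d$.

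\section{Limits of Policies with $L$ Candidates}\label{sec:lower}

We now show that the terms $(T/L)^k$ and $M/\rho^k$ cannot be avoided. In this section $\ell=\log M$, and $M$ is even and larger than an absolute constant.

\begin{theorem}\label{thm:lower}
Let $L\ge2$, $T\ge1$, $\rho\ge1$, $\rho T\le M/\ell^6$ and $\sigma\le1$. Consider an $L$-candidate policy that uses at most $\rho T$ experiments and at most $Q$ design calls, where
\begin{equation}\label{eq:Q}
Q<\min_{1\le k\le L/2}\max\{(T/L)^k,\ M/\rho^k\}.
\end{equation}
There are a model with values in $[0,1]$ and $K=M/2$, and a truth in its pool, with the following properties.
\begin{enumerate}
\item[(i)] The model is $(O(\ell^6T),0,0)$-optimizable and $(O(\ell^6T),0,0)$-learnable.
\item[(ii)] With probability at least $9/10$, the policy has opportunity cost at least $1/2$ or, if it returns a function, error at least $1/4$.
\end{enumerate}
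This remains true if the policy's own experiments are noiseless.
\end{theorem}

\begin{proof}[Sketch of proof]
Each probe alternative marks a random subset of the pool. A few strong probes mark a fraction of about $1/T$, and together they identify the truth. The other probes mark a fraction of about $1/(\rho T)$. A call rarely contains more than $k$ marks of a strong probe. When it contains at most $k$, randomly erasing marks turns the strong probe into a weak one that looks the same with probability about $\rho^{-k}$. Since at most $Q$ weak probes are revealed, few strong ones are.
\end{proof}

For $T\le Q\le M$, the two theorems give the following tradeoff whenever there are at least as many design calls as experiments. Up to logarithmic factors in $T$, $Q$ and the budget, the number of experiments required is
\[
T\,(M/Q)^{1/k^*},\qquad k^*=\max\{k\le L/2:\ (T/L)^k\le Q\}.
\]
To recover the convention of one design call per experiment, define the \emph{budget} of a policy as its total number of experiments and design calls.

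\begin{theorem}\label{thm:law}
For $T\le M$, the guarantees of Theorem~\ref{thm:upper} can be achieved with budget $\widetilde O(H\Lambda(L,\widetilde T))$. For $T\le M/\ell^{12}$ and $\sigma\le1$, the conclusion of Theorem~\ref{thm:lower} holds for every $L$-candidate policy with budget less than $\Lambda(L,T)$.
\end{theorem}

The table evaluates \eqref{eq:law} in several regimes, all with $T\le M$.

\begin{center}
\begin{tabular}{ll}
\toprule
Regime & $\Lambda(L,T)$\\
\midrule
$L=2$ or $3$ & $\sqrt{MT}$\\
$L$ fixed, $T=M^{o(1)}$ & $M^{1/(\lfloor L/2\rfloor+1)+o(1)}$\\
$L=\lceil\log M\rceil$, $\ \log\log M\ll\log T\ll\log M$ & $\exp\big((1+o(1))\sqrt{\log M\log T}\big)$\\
$L\le T^{1-c}$, $\ M\ge T^{1+c}$, $\ 0<c<1$ & at least $T^{1+c^2/3}$\\
$L\ge\max\{T,2\log M\}$ & between $T$ and $eT$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

We have determined, up to logarithmic factors, how well experiments can be chosen with $L$ resampled candidates. The number of candidates needed depends on the number of alternatives and on the optimal budget. Even a constant number can improve greatly on exhaustive search, and the truth need only be close to some member of the pool.

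The results have limits. The lower bound concerns the access described in Definition~\ref{def:policy}, so a method that exploits the algebraic form of $f$ may do better. The upper bound counts experiments and design calls, and treats scans of the large pool as affordable, as \cite{HePowell} does. It competes with a benchmark that tolerates twice the misspecification. We have not optimized the logarithmic factors or tested the policy numerically.

\section*{Appendix (Proofs)}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Proposition~\ref{prop:kgdp}}

Let $\K=\{0,1\}^d$. For each $z\in\K$ there is a \emph{prize} alternative with value $\frac12+\frac12\mathbf 1\{\theta=z\}$. For each $i\le d$ there is an \emph{address} alternative with value $u_0\theta_i$, where $u_0=1/(6\sqrt L)$. Measuring each address $O(L\log d)$ times identifies $\theta$ with probability at least $2/3$.

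Order the candidates so that $p_1\ge p_2\ge\cdots$. Then $0<p_2\le1/2$ and $1-p_1\le Lp_2$. We show that each score strictly prefers the prize of candidate $2$ to every address.

For Max-Var, that prize scores $p_2(1-p_2)/4\ge p_2/8$. An address scores at most $(1-p_1)u_0^2\le p_2/36$.

The KGDP-$H$ score is $\sum_ip_i\mathrm{KL}(P_i\|\bar P)$, where $P_i$ is the law of the observation under candidate $i$ and $\bar P=\sum_ip_iP_i$. For an address it is at most $\sum_ip_i\mathrm{KL}(P_i\|P_1)\le(1-p_1)u_0^2/2\le p_2/72$. For the prize, Pinsker's inequality gives at least $2p_2(1-p_2)^2(2\Phi(1/4)-1)^2>p_2/60$, where $\Phi$ is the standard normal distribution function.

For KGDP-$f$, note that $v(p)=\frac12+\frac12\max_ip_i$. Suppose an alternative takes two values at distance $u$. Let $p'\le p_2$ be the largest probability of a candidate whose value differs from that of candidate $1$, with $p'=0$ if there is none. The score is
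\[
\frac12\int\big(p'\Phi'(y-u)-p_1\Phi'(y)\big)_+dy=\frac12\sup_s\,[p'\Phi(u-s)-p_1\Phi(-s)].
\]
This is nondecreasing in $p'$. For $p',u>0$ the supremum is attained at a finite $s$, so it is strictly increasing in $u$. The prize has $p'=p_2$ and $u=1/2>u_0$.

Hence only prizes are measured. Consider the run in which every prize has mean $1/2$. It is independent of the truth, and the real run agrees with it until the true prize is measured. It measures or recommends at most $N+1$ prizes, which proves the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:bench}}

Let $g(x)$ be a median of $f_\theta(x)$ over $\theta\in\Sp$. Let $\mu_\theta(x)$ be the point of $[f_\theta(x)-2\eta,f_\theta(x)+2\eta]$ nearest to $g(x)$. Then $\mu_\theta$ is $2\eta$-close, and
\[
e_\theta(x):=|\mu_\theta(x)-g(x)|=(|f_\theta(x)-g(x)|-2\eta)_+.
\]

Run the benchmark with truth $g$. It measures $x_1,\ldots,x_T$ and observes $g(x_i)+\sigma\xi_i$, with $\xi_i$ standard normal. Put $u_i=(\mu_\theta(x_i)-g(x_i))/\sigma$ and $D_\theta=\sum_iu_i^2$. The likelihood ratio of $\mu_\theta$ against $g$ is $\mathcal L=\exp(\sum_iu_i\xi_i-D_\theta/2)$. The variable $\mathcal L^{-1}e^{-D_\theta}=\exp(-\sum_iu_i\xi_i-D_\theta/2)$ also has mean one under $g$.

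Let $F_\theta$ be the event that the output is not $\eps$-accurate for $\mu_\theta$. By the Cauchy--Schwarz inequality,
\[
\P_g\big(F_\theta,\ D_\theta\le\tfrac1{20}\big)^2\le\E_g[\mathcal L;F_\theta]\ \E_g\big[\mathcal L^{-1};D_\theta\le\tfrac1{20}\big]\le\frac{e^{1/20}}3<\Big(\frac35\Big)^2.
\]
Average over $\theta$ and fix a suitable realization of the run. Then either the output is $\eps$-accurate for $\mu_\theta$ for a fifth of $\Sp$, or $D_\theta>1/20$ for a fifth of $\Sp$. The first case gives (b), since $\|\mu_\theta-f_\theta\|\le2\eta$.

In the second case, take $\theta$ with $D_\theta>1/20$ and let $n_j=|\{i:e_\theta(x_i)\ge\Delta_j\}|$. If $n_0=0$, then
\[
\frac1{20}<D_\theta\le\sum_{j=1}^{J-1}4^{1-j}n_j+T4^{1-J}\le\sum_{j=1}^{J-1}4^{1-j}n_j+\frac1{40}.
\]
So, whether or not $n_0=0$, some $j<J$ has $n_j\ge4^j/(160J)$. A single $j$ works for a fraction $1/(5J)$ of $\Sp$.

Draw $t_j$ of the $T$ indices independently and uniformly. For each of these parameters, a drawn index has $e_\theta(x_i)\ge\Delta_j$ with probability at least $1-1/e>1/2$. Hence some $t_j$ alternatives achieve this for a fraction $1/(10J)$ of $\Sp$. If $e_\theta(x)\ge\Delta_j$, then $(\theta,\theta')\in A_x^j$ for at least half of all $\theta'$, because $g(x)$ is a median. This gives (a). \qed

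\subsection*{Proof of Lemma~\ref{lem:spine}}

The level-$k$ node in the definition of $F_C$ is the only node whose set has measure greater than $b$. So $\P(F_C)$ equals the expected number of such nodes. Each is the end of a unique chain of ancestors $(\tau_0,x_0),\ldots,(\tau_k,x_k)$ with $x_k=x^*$. Here $\tau_i=(G_1,\ldots,G_i)$, and $G_i$ belongs to the Poisson collection $\Pi_i$ used to build level $i$.

We use the Mecke formula \cite[Chapter 4]{Last}. If $\Pi$ consists of a Poisson$(\lambda)$ number of independent groups and $G'$ is a further independent group, then for every nonnegative function $F$,
\[
\E\sum_{G\in\Pi}F(G,\Pi-G)=\lambda\,\E F(G',\Pi).
\]
Here $\Pi-G$ is $\Pi$ with that one element removed. Apply the formula to each of $\Pi_1,\ldots,\Pi_k$.

For given $G_1,\ldots,G_k$ meeting $C$ and given $x_0,\ldots,x_{k-1}$, the chain is present exactly when the following three conditions hold.
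\begin{itemize}
\item $x_i\in\X(\tau_{i+1})$ for every $i<k$.
\item The calls along the chain return $x_0,\ldots,x_k$. This has probability $\prod_{i=0}^k|\X(\tau_i)|^{-1}$.
\item For every $i<k$, no node of level $i$ off the chain hits $G_{i+1}$.
\end{itemize}
The nodes off the chain are generated by the same rule as the non-injected nodes of a seeded cascade with these groups and these $x_i$. The last node of the chain has no offspring and affects no other node. Therefore
\[
\P(F_C)=\lambda^k\,\E\Bigg[\mathbf 1_{E_C}\sum_{\substack{x_i\in\X(\tau_{i+1})\\0\le i<k}}
\frac{\P(\text{small and not blocked}\mid G_1,\ldots,G_k,x_0,\ldots,x_{k-1})}{|\X(\tau_0)|\,|\X(\tau_1)|\cdots|\X(\tau_k)|}\Bigg].
\]
Now $|\X(\tau_0)|=M$, and the seeded cascade selects $x_0,\ldots,x_{k-1}$ with probability $\prod_{i=1}^k|\X(\tau_i)|^{-1}$. Since $\P(E_C)=q_C^k$, the equality follows.

For the inequality, $m\beta\le k$ gives
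\begin{equation}\label{eq:q}
q_C\ge1-e^{-m\beta}\ge\frac{m\beta}{1+m\beta}\ge\frac{m\beta}{2k},
\end{equation}
and so $\lambda q_C\ge\rho$.

Condition on $E_C$; the seed groups remain independent. Let $U_i$ be the union of the sets of the non-injected nodes of level $i$. These nodes are generated from the levels below $i$, whose injected nodes involve only $G_1,\ldots,G_i$. Hence $U_i$ is independent of $G_{i+1}$. For any fixed set $U$ with $p(U)\le b$,
\[
\P(G_{i+1}\text{ meets }U\mid E_C)\le\frac{mb}{q_C}\le\frac{2kb}\beta=\frac1{6k}.
\]
In a small cascade every $U_i$ has measure at most $b$. Summing over $i<k$ gives $\P(\text{small and blocked}\mid E_C)\le1/6$. \qed

\subsection*{Proof of Lemma~\ref{lem:cover}}

Every acceptance increases $p(B)$ by at least
\[
a=\frac\beta{96k^2(k+\rho)}\ge\frac\gamma{1536k^3\rho t},
\]
which bounds the length of the list.

Now consider one attempt, conditionally on the past, with $p(B)<\gamma/2$. Let $\Gamma$ be the resulting increase in $p(B)$. After step 3, each node's set has measure less than $a$ outside $B$. So if some $z$ nodes have sets with union $U$, then
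\begin{equation}\label{eq:gain}
\Gamma\ge p(U)-za.
\end{equation}

\emph{The cost of an attempt.} Fix $\beta$ and the type of cascade. Let $Z$ be the number of nodes and $U$ the union of their sets. At most $k$ nodes are not offspring. Given a level whose sets have union $U'$, its expected number of offspring is at most $\lambda m\,p(U')$. By \eqref{eq:par} and \eqref{eq:gain},
\[
\E Z\le k+\frac{2k^2\rho}\beta\E p(U)\le k+\frac{2k^2\rho}\beta\E\Gamma+\frac1{48}\E Z.
\]
The mean $\E Z$ is finite, the attempt makes at most $Z+1$ calls, and $\beta\ge\gamma/(8t)$. Hence
\begin{equation}\label{eq:cost}
\E[\text{calls}]\le3k+\frac{32k^2\rho t}\gamma\,\E\Gamma.
\end{equation}

\emph{The gain of an attempt.} By hypothesis, at most $t$ of the sets $R_x$ have a union of measure at least $\gamma/2$. Partition this union into at most $t$ cells $C\subseteq R_{x(C)}$, with distinct alternatives $x(C)$. The cells of measure at least $\gamma/(4t)$ have total measure at least $\gamma/4$. So for some $\beta\in\mathcal B$ there are $n\ge1$ cells with measures in $[\beta,2\beta)$, where
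\begin{equation}\label{eq:n}
n\beta\ge\frac\gamma{8I}.
\end{equation}
Suppose the attempt draws this $\beta$. Call one of these cells \emph{quiet} if $\P(\text{small}\mid E_C)\ge1/2$.

\emph{Case 1: at least $n/2$ cells are quiet.} Consider the plain cascade. By Lemma~\ref{lem:spine}, $\P(F_C)\ge\rho^k/(3M)$ for each quiet cell. These events are disjoint, because on $F_C$ the only node with a set of measure greater than $b$ has alternative $x(C)$. On each of them, $\Gamma\ge\beta-a\ge\beta/2$ by \eqref{eq:gain}. Using \eqref{eq:n},
\[
\E\Gamma\ge\frac n2\cdot\frac{\rho^k}{3M}\cdot\frac\beta2\ge\frac{\gamma}{96IW}.
\]

\emph{Case 2: at least $n/2$ cells are not quiet.} Consider the seeded cascade. Let $Z'$ count the nodes up to and including the first level at which the union of all sets so far has measure greater than $b$. If there is no such level, let $Z'=Z$. Offspring are counted only if the preceding levels have a union of measure at most $b$. So for every cell,
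\[
\E[Z'\mid E_C]\le k+k\lambda mb=k+\rho/6.
\]
By Markov's inequality, $\P(Z'>4(k+\rho)\mid E_C)\le1/4$. If the cascade is not small and $Z'\le4(k+\rho)$, then \eqref{eq:gain} gives $\Gamma\ge b-4(k+\rho)a=b/2$. Thus $\P(\Gamma\ge b/2\mid E_C)\ge1/4$ for every cell that is not quiet.

Let $Y$ be the number of such cells for which $E_C$ occurs. Then $\E[Y;\Gamma\ge b/2]\ge\E Y/4$. For disjoint cells $C$ and $C'$,
\[
(1-p(C)-p(C'))^m\le(1-p(C))^m(1-p(C'))^m,
\]
so a group meets both with probability at most $q_Cq_{C'}$. Hence $\E Y^2\le\E Y+(\E Y)^2$, and the Cauchy--Schwarz inequality gives
\[
\P(\Gamma\ge b/2)\ge\frac{(\E Y)^2}{16\,\E Y^2}\ge\frac{\min\{1,\E Y\}}{32}.
\]

If $m=k/\beta$, then $q_C^k\ge(1-e^{-k})^k\ge1/2$, so $\E Y\ge1/2$. Otherwise $m\ge L/(4k)$, and \eqref{eq:q} gives $q_C\ge\gamma L/(64k^2t)$, so $\E Y\ge n/(2W)$. In both cases, by \eqref{eq:n} and $\beta\ge\gamma/(8W)$,
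\[
\E\Gamma\ge\frac{\beta}{768k^2}\min\Big\{\frac12,\frac n{2W}\Big\}\ge\frac{c\gamma}{k^2IW},
\]
where $c>0$ is an absolute constant.

\emph{Summing over attempts.} An attempt draws the right $\beta$ and the right type of cascade with probability $1/(2I)$. So its conditional expected gain is at least $g_0=c'\gamma/(k^2I^2W)$, for an absolute constant $c'>0$.

Run \textsc{Cover} without its limit on calls. The gains sum to at most one, so the expected number of attempts is at most $1/g_0$. By \eqref{eq:cost}, the expected number of calls is at most
\[
\frac{3k}{g_0}+\frac{32k^2\rho t}\gamma\le\frac{C_1k^3I^2W}{2\gamma}
\]
if $C_1$ is large enough. Markov's inequality completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

A query involves at most $2km\le L$ candidates. Whether $x$ hits a group depends only on the values of its candidates at $x$, on the known numbers $\max f_\theta$, and on $B$. The set $B$ is determined by revealed alternatives. All remaining steps use revealed alternatives, known distances, or calls with two candidates. So this is an $L$-candidate policy.

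The initial replacement of $(k,\rho)$ changes the claimed bounds by at most a constant factor. We may therefore assume $k\le\lceil\log_2M\rceil$.

\emph{Resources.} Since $4^{J-1}<160T$, we have $t_j\le320JT/4^j$ for $j<J$. By Lemma~\ref{lem:cover}, the tests in one round use $\widetilde O(\rho T)$ experiments. Each round adds $\widetilde O(\rho)$ items to the shortlist. Step 2 takes at most one reading per item, since each reading in the knockout discards at least one parameter. Each of these readings uses $\widetilde O(T)$ experiments. As $r=O(JH)$, the bound on experiments follows. The bound on calls follows from the limit in \textsc{Cover}, because $64k^2t_j/\gamma\le\widetilde T$ for large $C_2$.

\emph{The small pool empties.} By Lemmas~\ref{lem:bench} and~\ref{lem:cover}, each round that starts with $\Sp\ne\emptyset$ destroys a fraction $\gamma/2$ of $\Sp^2$ with conditional probability at least $1/5$. For the learnable case of Lemma~\ref{lem:bench}(b), note that $\theta_0$ falls in the stated fifth of $\Sp$ with probability at least $1/5$, and that whole fifth is then deleted. So at the end of step 1,
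\[
\P(\Sp\ne\emptyset)\le\E|\Sp|^2\le K^2(1-\gamma/10)^r\le\delta/2.
\]

\emph{The readings are accurate.} A reading at scale $j$ has error greater than $\Delta_j/4$ with conditional probability at most $2e^{-h_0}$. There are at most $r(J+2)M$ readings, so all are accurate with probability at least $1-\delta/2$.

Suppose both events hold, and choose $\theta^\circ$ with $\|f_{\theta^\circ}-\mu\|\le\eta$. No test deletes $\theta^\circ$, so it is deleted in step 1(c).

In the optimization version, some shortlisted $x$ then has $\max f_{\theta^\circ}-f_{\theta^\circ}(x)\le\eps+4\eta$, and so $OC(x)\le\eps+6\eta$. Step 2 loses at most $\Delta_{J-1}/2\le\sigma/\sqrt T$ more.

In the learning version, some shortlisted $\theta_0$ has $\|f_{\theta_0}-\mu\|\le2\eps+5\eta$. It survives the knockout, and all survivors are within $2e_0$ of it. Hence
\[
\|f_{\hat\theta}-\mu\|\le2e_0+2\eps+5\eta\le6\eps+15\eta+\sigma/\sqrt T. \qquad\Box
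\]

\subsection*{Proof of Theorem~\ref{thm:lower}}

We may assume that the policy's experiments are noiseless, since it could add noise itself. Put
\[
n=M/2,\qquad\alpha=\frac1{\ell^4T},\qquad\zeta=\min\Big\{\alpha,\frac1{100\rho T}\Big\},\qquad\pi=\frac{20\ell}{\alpha n}.
\]
The assumptions give $\pi\le1/2$ and $\zeta n\ge\ell^2/2$. Asymptotic notation refers to $M\to\infty$, uniformly in the other parameters.

\emph{The random model.} Let $\K=\{1,\ldots,n\}$, and let the truth be uniform on $\K$. There are $n$ prizes, the $z$th having value $\frac12+\frac12\mathbf 1\{\theta=z\}$. We reveal them all at the start.

There are also $n$ independent \emph{probes}. A probe $x$ is \emph{strong} with probability $\pi$ and \emph{weak} otherwise. It marks each $\theta$ independently, with probability $\alpha$ if it is strong and $\zeta$ if it is weak. It also has a fair bit $s_x$. Its value is $s_x/2$ on unmarked parameters and $(1-s_x)/2$ on marked ones.

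In every such model, $v(p)=\frac12+\frac12\max_\theta p_\theta$ and all distances equal $1/2$. So these quantities say nothing about the probes.

With probability $1-o(1)$ the model is \emph{regular}, meaning that:
\begin{itemize}
\item there are between $10\ell/\alpha$ and $40\ell/\alpha$ strong probes;
\item each strong probe has at most $2\alpha n$ marks, and each weak probe at most $2\zeta n$;
\item any two parameters differ on some strong probe.
\end{itemize}
The first two properties follow from Chernoff bounds. Given the first, the third fails with probability at most $n^2(1-\alpha)^{10\ell/\alpha}=o(1)$. In a regular model, measuring each strong probe $O(\ell)$ times identifies the truth with probability at least $2/3$. This takes $O(\ell^6T)$ experiments, which proves (i).

\emph{The null run.} Run the policy while answering $s_x/2$ at each measured probe and $1/2$ at each measured prize. This run is independent of the truth. The real run agrees with it unless the true prize is measured or a measured probe marks the truth. A fixed output is successful for at most one truth.

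Let $Y$ be the number of strong probes revealed in the null run. The probability that the model is regular and the policy succeeds is at most
\begin{equation}\label{eq:succ}
\frac{\rho T+1}n+2\zeta\rho T+2\alpha\E Y\le\frac1{50}+2\alpha\E Y+o(1).
\end{equation}
If $\zeta=\alpha$, the term $2\alpha\E Y$ can be omitted, since every probe then has at most $2\zeta n$ marks. It remains to prove $\alpha\E Y=o(1)$ when $\zeta<\alpha$ and $Q\ge1$. In that case $\alpha/\zeta=100\rho/\ell^4>1$.

\emph{Deleting one probe.} Break ties in each call by fresh independent uniform variables, one for each alternative. For a probe $x$, consider the null run with $x$ deleted from $\X$. Let $F_x$ be the event that $x$ would have won at least one call of this run. The runs with and without $x$ agree until the first such call. So $F_x$ is exactly the event that $x$ is revealed in the null run.

The run without $x$ is independent of the type, marks, bit and tie-breakers of $x$. Let $u_s$ and $u_w$ be the averages over $x$ of $\P(F_x\mid x\text{ strong})$ and $\P(F_x\mid x\text{ weak})$. At most $Q$ probes are revealed, so
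\[
u_w\le\frac Q{(1-\pi)n}\le\frac{4Q}M,\qquad \alpha\E Y=\alpha\pi n\,u_s=20\ell\,u_s.
\]
It suffices to prove $u_s=O(\ell^{-2})$.

By \eqref{eq:Q} with $k=1$, we have $Q<M$. Let $\kappa$ be the largest integer in $[0,L/2]$ with $Q<M/\rho^\kappa$. Then
\begin{equation}\label{eq:kappa}
(\alpha/\zeta)^\kappa\,Q/M<(100/\ell^4)^\kappa.
\end{equation}

\emph{Case 1: $\kappa<\lfloor L/2\rfloor$.} Here $Q\ge M/\rho^{\kappa+1}$, so \eqref{eq:Q} gives $Q<(T/L)^{\kappa+1}$. The probability that a strong $x$ marks more than $\kappa$ distinct candidates in some call of the run without $x$ is at most $Q(L\alpha)^{\kappa+1}\le\ell^{-4}$.

Turn a strong $x$ into a weak one by retaining each mark independently with probability $\zeta/\alpha$, keeping its bit and tie-breakers. Suppose the strong probe would win a call in which it marks at most $\kappa$ distinct candidates. With probability at least $(\zeta/\alpha)^\kappa$, the weak probe has the same values on the candidates of that call, and would win it too. Therefore
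\[
u_s\le(\alpha/\zeta)^\kappa u_w+\ell^{-4}.
\]
If $\kappa\ge1$, this is $O(\ell^{-4})$ by \eqref{eq:kappa}. If $\kappa=0$, it is $O(\ell^{-4})$ because $Q<T\le M/\ell^6$.

\emph{Case 2: $\kappa=\lfloor L/2\rfloor$.} Since $\rho>e$ and $\rho^\kappa<M$, we have $L\le3\ell$. A \emph{pattern} $w$ is an assignment of values in $\{0,1/2\}$ to at most $L$ distinct parameters. Let $j(w)\le\kappa$ be the number of times its less frequent value occurs.

A strong probe has pattern $w$ with probability at most $\alpha^{j(w)}$. Because of the fair bit, a random probe has pattern $w$ with probability at least
\[
\tfrac12(1-\pi)\zeta^{j(w)}(1-\zeta)^L\ge\zeta^{j(w)}/8.
\]
So the number $N_w$ of probes other than $x$ with pattern $w$ has mean at least $\nu_w=(n-1)\zeta^{j(w)}/8$.

There are at most $(M+1)^L\le e^{4\ell^2}$ patterns. If $\nu_w\ge40\ell^2$, then $\P(N_w<\nu_w/2)\le e^{-5\ell^2}$ by the Chernoff bound. Hence, except with probability $e^{-\ell^2}$, every pattern satisfies $1+N_w\ge\nu_w/(40\ell^2)$.

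Alternatives with the same pattern have the same score, and the tie-breakers are fresh in each call. So a probe $x$ with pattern $w$ on the candidates of a call would win it with probability at most $1/(1+N_w)$. There are at most $2^L\le2\cdot4^\kappa$ patterns on those candidates. Summing over patterns and calls, and using \eqref{eq:kappa} with $\kappa\ge1$,
\[
u_s\le e^{-\ell^2}+Q\cdot2\cdot4^\kappa\cdot\frac{320\ell^2(\alpha/\zeta)^\kappa}{n-1}
=O\big(\ell^2(400/\ell^4)^\kappa\big)+e^{-\ell^2}=O(\ell^{-2}).
\]

In both cases \eqref{eq:succ} is at most $1/50+o(1)$. So some regular model and some truth give success probability at most $1/10$, which proves (ii). \qed

\subsection*{Proof of Theorem~\ref{thm:law}}

For the upper bound, choose $k$ attaining the minimum in $\Lambda(L,\widetilde T)$, and take $\rho=(M/T)^{1/(k+1)}$. Then $\rho T=M/\rho^k=(MT^k)^{1/(k+1)}$. Each term in Theorem~\ref{thm:upper} is therefore at most $\Lambda(L,\widetilde T)$.

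For the lower bound, let the budget be $N<\Lambda(L,T)$, and take $Q=N$ and $\rho=\max\{1,N/T\}$. Since $\Lambda(L,T)\le\sqrt{MT}$, we have $\rho T\le M/\ell^6$. If $\rho=1$, then \eqref{eq:Q} holds because $N<M$. Otherwise, for every $k$, either $N<(T/L)^k$ or $N^{k+1}<MT^k$. The second inequality is the same as $N<M/\rho^k$. So \eqref{eq:Q} holds, and Theorem~\ref{thm:lower} applies. \qed

\end{document}
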